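# Duality in Prandtl–Reuss perfect plasticity and the size of the Dirichlet–Neumann interface

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 74C05, 49N15, 28A78, 60G46.

*Key words and phrases.* Perfect plasticity, stress-strain duality, mixed boundary conditions, safe-load condition, Hausdorff measure, law of the iterated logarithm.

ABSTRACT. The time-incremental problem of pressure-insensitive perfect plasticity has a reduced form, due to Hintermüller and Rösel, whose Fenchel dual is the stress problem. We ask how large the interface between the clamped and the loaded boundary may be if the reduced and the original problem are to agree. Under the safe-load condition, they agree on every bounded Lipschitz domain in $\mathbb R^N$ if the interface has Hausdorff dimension less than $N-1$. If the boundary is $C^{1,\alpha}$ near the interface, it suffices that the interface is null for Makarov's gauge $t^{N-1}\exp\big(c\sqrt{\log(1/t)\log\log\log(1/t)}\big)$ for some $c>0$. This gauge is sharp. If $c$ is replaced by any function tending to zero, there are a smooth domain, a null interface and a smooth safe load for which the original problem is unbounded below.

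## 1. INTRODUCTION

In perfect plasticity the plastic strain is a measure, whereas the stress is in general discontinuous and has an unbounded hydrostatic part. Their product was defined by Kohn and Temam [10]. The resulting integration by parts formula connects the kinematic and the static formulations, and it is the means by which a safe-load condition yields coercivity in the existence theory of Dal Maso, DeSimone and Mora [5]. For mixed boundary conditions, these works assume that both the boundary and the interface $\Gamma_*$ between its clamped and its loaded part are of class $C^2$.

Francfort and Giacomini [6] constructed the product on Lipschitz domains away from $\Gamma_*$. They call the interface *admissible* if, roughly speaking, no additional work can concentrate on it. The sufficient conditions known to us are regularity of Kohn–Temam type and, in the plane, finiteness of $\Gamma_*$; see [6] and Babadjian and Llerena [2]. We are not aware of a published example of a non-admissible interface. By contrast, the purely kinematic relaxation theorem of Mora [13] allows an arbitrary open clamped part of a $C^{2,1}$ boundary.

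In the $C^2$ setting, Hintermüller and Rösel [8] replaced the incremental problem (P) by an equivalent problem (P$_{\rm red}$) in a reflexive space. They identified the incremental stress problem (D) as its Fenchel dual and based their regularization scheme on this pair. The two problems (P$_{\rm red}$) and (D) remain solvable and in duality however irregular the interface is. It is therefore natural to ask for which interfaces they still describe (P).

We answer this question in terms of size alone. Put
$$\psi(s):=\sqrt{s\log\log s}\quad(s\ge16),\qquad h_c(t):=t^{N-1}\exp\big(c\,\psi(\log\tfrac1t)\big). \tag{1.1}$$
On a Lipschitz domain, every interface of Hausdorff dimension less than $N-1$ is admissible. This includes all Lipschitz polyhedra clamped on a finite union of polygons. If the boundary is $C^{1,\alpha}$ near $\Gamma_*$, it suffices that $\mathcal H^{h_c}(\Gamma_*)=0$ for some $c>0$. In both cases (P) and (P$_{\rm red}$) are equivalent for all safe loads (Theorem 4.4).

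Conversely, for every gauge $h(t)=t^{N-1}\exp(o(\psi(\log\frac1t)))$ we construct an $\mathcal H^h$-null interface on a smooth domain, and a smooth safe load, such that $\inf(\mathrm P)=-\infty$ (Theorem 5.3). For this interface, a strictly admissible equilibrium stress coexists with a mechanism on which the load does more work than is dissipated. Thus the lower bound theorem of limit analysis fails.

For $N=2$, the function $h_c$ is the gauge in Makarov's theorem on harmonic measure [11]. It appears here because a bounded deviator makes the averages of the normal traction a martingale with bounded increments, as for Bloch functions [12]. This is related to the BMO bounds for the stress in [4]. The averages of the normal displacement form a martingale with summable increments. Our main estimate bounds the product of two such martingales when, off a small set, one or the other is trivial. Its proof uses mixtures of exponential martingales as in Robbins and Siegmund [15], in the pathwise manner of Shafer and Vovk [16]. The counterexample is built on Kahane's singular measure [9].

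The paper is organized as follows. Section 2 states the problems and reduces their equivalence to an inequality at the interface. Section 3 contains the martingale estimate. It is transferred to stresses and displacements in Section 4. Section 5 proves sharpness and closes with some open questions.

## 2. THE TIME-INCREMENTAL PROBLEM AND ITS REDUCTION

**2.1. Functional analytic setting.** Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain with outer normal $\nu$, and set $d:=N-1$, $N':=N/(N-1)$. A *splitting* is a partition
$$\partial\Omega=\Gamma_0\cup\Gamma_1\cup\Gamma_*,$$
where $\Gamma_0\neq\emptyset$ and $\Gamma_1$ are relatively open with common relative boundary $\Gamma_*$, and $\mathcal H^d(\Gamma_*)=0$.

We write $\mathbb M^{N\times N}$ for the symmetric matrices, $\mathbb M_0^{N\times N}$ for the trace-free ones, and
$$Q:=L^2(\Omega;\mathbb M^{N\times N}),\qquad \Sigma(\operatorname{Div};\Omega):=\{\sigma\in Q:\operatorname{Div}\sigma\in L^N(\Omega)^N\},$$
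$$V:=\{v\in H^1(\Omega)^N: v=0\text{ on }\Gamma_0\}.$$
For $g\in L^\infty(\Gamma_1)^N$, the condition $\sigma\nu=g$ on $\Gamma_1$ means that
$$(\sigma,\varepsilon(v))+\langle\operatorname{Div}\sigma,v\rangle=\int_{\Gamma_1}g\cdot v\,d\mathcal H^d\qquad\forall\,v\in V. \tag{2.1}$$
The set $W_{\rm ad}$ consists of all $[u,e,p]\in BD(\Omega)\times Q\times M(\Omega\cup\Gamma_0;\mathbb M_0^{N\times N})$ with
$$\varepsilon(u)=e+p\ \text{ in }\Omega,\qquad p=-u\odot\nu\,\mathcal H^d\ \text{ on }\Gamma_0 .$$
Taking traces gives $\operatorname{div}u\in L^2(\Omega)$ and $u\cdot\nu=0$ on $\Gamma_0$.

We use the following standard facts for a bounded Lipschitz domain $B$; see [1, 7, 14, 17]. The space $BD(B)$ embeds into $L^{N'}(B)^N$. It has an $L^1$ trace, which satisfies Green's formula and is continuous under strict convergence. On $BD(\Omega)$, the expression $\|u\|_{L^1(\Gamma_0)}+|\varepsilon(u)|(\Omega)$ is an equivalent norm. For $1\le s<N'$,
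$$\inf_{r\text{ rigid}}\|u-r\|_{L^s(B)}\le C\,|\varepsilon(u)|(B). \tag{2.2}$$
Finally, let $q=\operatorname{tr}\sigma/N$ have mean $q_B$. Nečas' inequality, applied to $\nabla q=\operatorname{Div}\sigma-\operatorname{Div}\operatorname{dev}\sigma$, gives
$$\|\sigma-q_BI_N\|_{L^{2N}(B)}\le C\big(\|\operatorname{dev}\sigma\|_{L^\infty(B)}+\|\operatorname{Div}\sigma\|_{L^N(B)}\big). \tag{2.3}$$
If $B$ is star-shaped with respect to a ball, the constants in (2.2) and (2.3) depend on $B$ only through its diameter and the radius of the ball.

**2.2. Problem statement.** Let $\mathbb C$ be a symmetric positive definite elasticity tensor, and let $\mathbb K_0$ be a compact convex neighborhood of $0$ in $\mathbb M_0^{N\times N}$. We denote the support function of a set $K$ by $H_K$ and put
$$D(p):=H_{\mathbb K_0}(p)(\Omega\cup\Gamma_0),$$
$$S_{\rm ad}(g):=\{\sigma\in\Sigma(\operatorname{Div};\Omega):\operatorname{dev}\sigma\in\mathbb K_0\text{ a.e.},\ \sigma\nu=g\text{ on }\Gamma_1\}.$$
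The data of one time step are loads $f\in L^N(\Omega)^N$ and $g\in L^\infty(\Gamma_1)^N$, and a previous state $[u^0,e^0,p^0]\in W_{\rm ad}$.

**Assumption 2.1** (Safe-load condition)**.** *There are $\hat\sigma\in S_{\rm ad}(g)$ and $\rho>0$ with $-\operatorname{Div}\hat\sigma=f$ and $\operatorname{dev}\hat\sigma+B_\rho(0)\subset\mathbb K_0$ a.e.*

**Problem (P).** Minimize over $W_{\rm ad}$
$$J(u,e,p):=\tfrac12(\mathbb Ce,e)+D(p-p^0)-\langle f,u\rangle-\int_{\Gamma_1}g\cdot u\,d\mathcal H^d .$$

**Problem (P$_{\rm red}$).** Minimize over $L^{N'}(\Omega)^N\times Q$
$$\hat J(u,e):=\tfrac12(\mathbb Ce,e)+\mathcal R(u-u^0,e-e^0)-\langle f,u\rangle,$$
where
$$\mathcal R(u,e):=\sup_{\sigma\in S_{\rm ad}(g)}\{-(\sigma,e)-\langle\operatorname{Div}\sigma,u\rangle\}.$$

**Problem (D).** Minimize $\frac12(\mathbb C^{-1}\sigma,\sigma)-(\sigma,e^0)+\langle f,u^0\rangle$ over all $\sigma\in S_{\rm ad}(g)$ with $-\operatorname{Div}\sigma=f$.

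The next lemma collects the part of [8] that does not depend on the interface.

**Lemma 2.2.** *Let Assumption 2.1 hold. For any splitting, $\hat J(u,e)<\infty$ implies that $[u,e,p]\in W_{\rm ad}$ for some $p$. Moreover, (P$_{\rm red}$) and (D) have solutions, and $\min(\mathrm P_{\rm red})=-\min(\mathrm D)$.*

*Proof.* Suppose $\mathcal R(u,e)<\infty$. If $\tau\in C^1(\overline\Omega;\mathbb M^{N\times N})$ vanishes near $\overline\Gamma_1$ and $|\operatorname{dev}\tau|\le\rho$, then $\hat\sigma+\tau\in S_{\rm ad}(g)$. Hence, on fields vanishing near $\overline\Gamma_1$, the functional $\tau\mapsto-(\tau,e)-\langle\operatorname{Div}\tau,u\rangle$ is bounded by a multiple of $\|\operatorname{dev}\tau\|_\infty$. It is therefore represented by a trace-free measure $p$ on $\Omega\cup\Gamma_0$, and
$$\rho\,|p|(\Omega\cup\Gamma_0)\le\mathcal R(u,e)-\langle f,u\rangle+(\hat\sigma,e).$$
Compactly supported $\tau$ give $\varepsilon(u)=e+p$ in $\Omega$, and Green's formula then identifies $p$ on $\Gamma_0$.

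Applied to $[u-u^0,e-e^0]$, this proves the first claim and the coercivity of the convex, lower semicontinuous functional $\hat J$. Both problems are solved by the direct method. The identity of their values is [8, Theorem 4.1]. Its proof uses only that $S_{\rm ad}(g)$ is nonempty, closed and convex, and that $[u,e]\mapsto-\operatorname{Div}^*u-e$ maps onto $\Sigma(\operatorname{Div};\Omega)^*$. Neither fact depends on the splitting. □

**2.3. Admissible splittings.** Let $\sigma\in\Sigma(\operatorname{Div};\Omega)$ satisfy $\sigma\nu=g\in L^\infty(\Gamma_1)^N$ and $\operatorname{dev}\sigma\in K$ a.e., where $K\ni0$ is compact and convex. Let $[u,e,p]\in W_{\rm ad}$. By (2.3) we may define, for Lipschitz functions $\varphi$,
$$\Pi_\sigma(\varphi):=-\int_\Omega\big(\varphi\,\sigma:e+\varphi\,u\cdot\operatorname{Div}\sigma+\sigma:(u\odot\nabla\varphi)\big)dx+\int_{\Gamma_1}\varphi\,g\cdot u\,d\mathcal H^d .$$
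We call the splitting *admissible* if, for all such data,
$$\Pi_\sigma(\varphi)\le\int_{\Omega\cup\Gamma_0}\varphi\,dH_K(p)\qquad\text{for all Lipschitz }\varphi\ge0. \tag{2.4}$$
Applying (2.4) to $\pm\sigma$ with $K$ a ball shows that $\Pi_\sigma$ is then a measure with $|\Pi_\sigma|\le\|\operatorname{dev}\sigma\|_\infty|p|$, as required in [6].

**Proposition 2.3.** *Let the splitting be admissible and let Assumption 2.1 hold. Then*
$$\hat J(u,e)=J(u,e,p)+\int_{\Gamma_1}g\cdot u^0\,d\mathcal H^d\qquad\forall\,[u,e,p]\in W_{\rm ad}.$$

*Proof.* It suffices to show that $\mathcal R(u,e)+\int_{\Gamma_1}g\cdot u=D(p)$ on $W_{\rm ad}$. The inequality "$\le$" is (2.4) with $\varphi=1$.

For the converse, let $\tau\in C^1(\overline\Omega;\mathbb K_0)$, and let $0\le\varphi\le1$ be smooth and vanish near $\overline\Gamma_1$. The field $(1-\varphi)\hat\sigma+\varphi\tau$ belongs to $S_{\rm ad}(g)$ by (2.3). Therefore
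$$\mathcal R(u,e)+\int_{\Gamma_1}g\cdot u\ \ge\ \Pi_{\hat\sigma}(1-\varphi)+\int\varphi\,\tau:dp\ \ge\ -C\int(1-\varphi)\,d|p|+\int\varphi\,\tau:dp .$$
Let $\varphi\uparrow1$ on $\Omega\cup\Gamma_0$ and take the supremum over $\tau$. □

Away from the interface, (2.4) is known [2, 6]. We recall the argument.

**Lemma 2.4.** *For any splitting, (2.4) holds if $\varphi$ vanishes near $\Gamma_*$.*

*Proof.* By a partition of unity, we may assume that $\operatorname{supp}\varphi$ is small and meets at most one of $\Gamma_0$ and $\Gamma_1$. Let the index $t$ denote a mollification whose kernel is shifted into $\Omega$ along a direction transversal to the boundary.

If $\operatorname{supp}\varphi$ misses $\Gamma_1$, Green's formula gives $\Pi_{\sigma_t}(\varphi)=\int\varphi\,\sigma_t:dp\le\int\varphi\,dH_K(p)$. Let $t\to0$.

If $\operatorname{supp}\varphi$ misses $\Gamma_0$, use (2.1) with $v=\varphi u_t$. It shows that the pairing of $\sigma$ with $[u_t,e_t,p_t]$ equals $\int\varphi\,\sigma:p_t\,dx$. By Jensen's inequality this is at most $\int\varphi\,(H_K(p))_t\,dx$. After multiplying $u$ by a cut-off function equal to $1$ near $\operatorname{supp}\varphi$, we have $u_t\to u$ strictly and in $L^{N'}$. Hence the traces converge, and we may again let $t\to0$. □

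## 3. AN ESTIMATE FOR DYADIC MARTINGALES

**3.1. Sparse families.** Cubes in $\mathbb R^d$ are half-open and axis-parallel. A cube $R$ has side length $\ell(R)$, and $3R$ is its concentric triple. Let $\mathcal D(R)$ be the set of its dyadic subcubes. A cube $P\in\mathcal D(R)$ has generation $n(P)$ and, if $P\ne R$, a parent $\hat P$. We regard $R$ as a probability space with the dyadic filtration.

For $b\in L^1(R)$ with means $b_P$, set
$$\operatorname{Var}(b;R):=\sum_{P\in\mathcal D(R)\setminus\{R\}}|P|\,|b_P-b_{\hat P}|.$$
A finite family $\mathcal S\subset\mathcal D(R)$ is *sparse* if $\sum_{P\in\mathcal S,\,P\subset P'}|P|\le2|P'|$ for all $P'\in\mathcal D(R)$. We write $\|\mathcal S\|:=\sum_{P\in\mathcal S}|P|$. For arbitrary vectors $c_P$, telescoping gives
$$\sum_{P\in\mathcal S}|P||c_P|\le|c_R|\,\|\mathcal S\|+\sum_{P'\ne R}|c_{P'}-c_{\hat P'}|\sum_{P\in\mathcal S,\,P\subset P'}|P|. \tag{3.1}$$

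**Lemma 3.1.** *Let $\varpi(s)=\psi(s)$ or $\varpi(s)=s$. Let $F\subset\mathbb R^d$ be compact and null for the gauge $t^d\exp(c\,\varpi(\log\frac1t))$, where $c>0$. Then there is $c_1=c_1(c,d)>0$ with the following property. For every cube $R$ and every small $\epsilon>0$, there are a sparse family $\mathcal S\subset\mathcal D(R)$ with $\|\mathcal S\|\le\epsilon|R|$ and an open set $U\supset F$ such that*
$$\sum_{P\in\mathcal S}\frac{1_P}{\varpi(n(P))}\ge c_1\qquad\text{on }U\cap R.$$

*Proof.* Cover $F$ by finitely many small open balls with small gauge sum, and let $U$ be their union. A ball of diameter $t$ meets at most $2^d$ cubes of $\mathcal D(R)$ with side in $[t,2t)$. For small $t$, their generation is at most $2\log\frac1t$. Since $\varpi(2s)\le2\varpi(s)$, we obtain cubes $P_i$ covering $U\cap R$ such that
$$Y:=\sum_i\exp\big(\tfrac c2\varpi(n(P_i))\big)1_{P_i}$$
has mean at most $\epsilon/2$.

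Put $L=2^{d+1}$. For $j\ge0$, let $\mathcal S_j$ be the family of maximal dyadic cubes with $Y_P\ge L^j$. These cubes satisfy $Y_P<2^dL^j$. Hence the cubes of $\mathcal S_{j+1}$ fill at most half of any cube of $\mathcal S_j$. It follows that the finite family $\mathcal S=\bigcup_j\mathcal S_j$ is sparse and that $\|\mathcal S\|\le\epsilon|R|$.

Each $P_i$ lies in a cube of $\mathcal S_j$ whenever $0\le j\le c\,\varpi(n(P_i))/(2\log L)$. These cubes are distinct and have generation at most $n(P_i)$. The claim follows with $c_1=c/(2\log L)$. □

**3.2. A martingale transform.** A martingale with bounded increments obeys the law of the iterated logarithm almost surely, but it may grow linearly on a null set such as the interface. The next lemma replaces it by a martingale that obeys the bound on every path, and that is small whenever the original one is.

**Lemma 3.2.** *Let $(a_n)$ be a martingale with constant initial value $A>2$ and $|a_{n+1}-a_n|\le1$. Then there is a positive martingale $(X_n)$ with $X_0=A$ and $|X_{n+1}-X_n|\le2$ such that, on every path,*

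*(i) $X_n\le2$ whenever $a_n\le1$;*

*(ii) $X_n\le12\,\psi(n)$ for all $n\ge n_0(A)$.*

*Proof.* With $\lambda_j=2^{-j}/A$, define for $x\ge0$
$$\Phi_0(x,n):=2x-\sum_{j\ge1}\frac{\sinh(\lambda_jx)}{4j^2\lambda_j(\cosh\lambda_j)^n},\qquad\Phi(x,n):=\max_{0\le z\le x}\Phi_0(z,n).$$
The function $\Phi_0(\cdot,n)$ is concave and vanishes at $0$. Its slope is at most $2$ everywhere and at least $1$ on $[0,A]$. Thus $\Phi(\cdot,n)$ is concave, nondecreasing and $2$-Lipschitz, with $\Phi(x,n)\le2x$ and $\Phi(A,0)\ge A$.

For $x\ge1$, the maximum is attained at some $z\ge1$, and
$$\Phi_0(z,n)=\tfrac12\Phi_0(z+1,n+1)+\tfrac12\Phi_0(z-1,n+1).$$
Hence $\Phi(x,n)\le\frac12\Phi(x+1,n+1)+\frac12\Phi(x-1,n+1)$. Put
$$\theta(x,n):=\tfrac12\big(\Phi(x+1,n+1)-\Phi(x-1,n+1)\big)\in[0,2].$$
Since a concave function lies above its chords,
$$\Phi(x+\delta,n+1)\ge\Phi(x,n)+\theta(x,n)\,\delta\qquad(x\ge1,\ |\delta|\le1). \tag{3.2}$$

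Set $X_{n+1}=X_n+\theta(a_n,n)(a_{n+1}-a_n)$ as long as $X_n>2$, and keep $X_n$ constant afterwards. By induction, $X_n\le\Phi(a_n,n)\le2a_n$ up to and including the time of stopping. Indeed, $X_n>2$ then forces $a_n>1$, so that (3.2) applies. The stopped value lies in $(0,2]$. This proves positivity and (i).

For large $n$, let $\lambda=\psi(n)/n$ and choose $j$ with $\lambda/2<\lambda_j\le\lambda$. Then $j\le\log n$ and $(\cosh\lambda_j)^n\le\exp(n\lambda^2/2)=(\log n)^{1/2}$. For $z\ge6\psi(n)$ we have $\lambda_jz\ge3\log\log n$. The $j$-th term of the series at $z$ is therefore at least
$$z\,\frac{\sinh(3\log\log n)}{12(\log n)^{5/2}\log\log n}\ge2z .$$
Thus $\Phi_0(z,n)\le0$ for $z\ge6\psi(n)$. Consequently $\Phi(\cdot,n)\le12\psi(n)$, which gives (ii). □

**3.3. The product estimate.**

**Theorem 3.3.** *Let $F\subset\mathbb R^d$ be compact with $\mathcal H^{h_c}(F)=0$ for some $c>0$. Let $(a_P)_{P\in\mathcal D(R)}$ be a dyadic martingale with increments bounded by $M>0$, and let $b\in L^1(R)$. Suppose that every $P\in\mathcal D(R)$ with $\overline P\cap F=\emptyset$ satisfies $|a_P|\le M$ or $b=0$ a.e. on $P$. Then*
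$$|a_R|\,\Big|\int_Rb\,\Big|\le C(c,d)\,M\Big(\int_R|b|+\operatorname{Var}(b;R)\Big).$$

*Proof.* We may assume that $M=1$ and $A:=a_R>2$. Let $(X_n)$ be given by Lemma 3.2, let $(b_n)$ be the martingale of $b$, and put $\mathcal V=\operatorname{Var}(b;R)/|R|$. The process
$$X_nb_n-\sum_{k=1}^n(X_k-X_{k-1})(b_k-b_{k-1})$$
is a martingale. Hence every bounded stopping time $T$ satisfies
$$A|b_0|\le\mathbb E|X_Tb_T|+2\mathcal V. \tag{3.3}$$

Take $\mathcal S$ and $U$ from Lemma 3.1 with $\varpi=\psi$, and with $\epsilon$ so small that all generations in $\mathcal S$ exceed $n_0(A)$. Choose $m$ larger than these generations, and so large that every cube of generation $m$ whose closure meets $F$ lies in $U$. For $0<r<c_1$, define the stopping time
$$T_r:=\inf\Big\{n:\sum_{P\in\mathcal S,\ n(P)\le n}\frac{1_P}{\psi(n(P))}>r\Big\}.$$

On $\{T_r>m\}$, the closure of the current cube of generation $m$ misses $F$. There we have $X_m\le2$ or $b_m=0$, so this event contributes at most $2\,\mathbb E|b|$ to (3.3) with $T=\min(T_r,m)$.

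On $\{T_r\le m\}$, stopping occurs at a cube $P\in\mathcal S$, where $X_P\le12\psi(n(P))$. The values of $r$ for which a given $P$ is a stopping cube form a set of length at most $1/\psi(n(P))$. Averaging (3.3) over $r$ therefore gives
$$A|b_0|\le2\mathcal V+2\,\mathbb E|b|+\frac{12}{c_1|R|}\sum_{P\in\mathcal S}|P||b_P| .$$
By (3.1), the last sum is at most $2|R|(|b_0|+\mathcal V)$. □

## 4. EQUIVALENCE OF THE PRIMAL PROBLEMS

**4.1. Local set-up.** Fix $\sigma$ and $[u,e,p]$ as in Section 2.3. Near a point of $\Gamma_*$, choose coordinates $x=(x',x_N)$, a Lipschitz function $\gamma$ and a cube $P_0\subset\mathbb R^d$ of side $\ell_0$ such that, with
$$y:=x_N-\gamma(x'),$$
the domain coincides with $\{y>0\}$ in $\{x'\in5P_0,\ |y|<5\ell_0\}$. Put $\tilde\nu=(-\nabla\gamma,1)$ and $\mathcal D=\mathcal D(P_0)$. For cubes $R\subset3P_0$, let
$$B(R):=\{x'\in\operatorname{int}R,\ 0<y<\ell(R)\},\qquad B'(R):=B(R)\cap\{y>\ell(R)/4\}.$$

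After rescaling to $\ell(R)=1$, each of these sets is a union of a bounded number of uniformly overlapping thin columns. Each column is star-shaped with respect to a ball of fixed radius. Hence the rescaled forms of (2.2) and (2.3) hold with constants independent of $R$. In this section, constants may depend on the chart and on the fixed fields.

Let $s=2N/(2N-1)$. For $P\in\mathcal D$, fix a point $x_P\in B(3P)$ and set
$$\|v\|_P:=\ell(P)^{-1/2}\|v\|_{L^s(B(3P))}.$$
For affine maps $r$, the norm $\|r\|_P$ is comparable to $|P|\big(|r(x_P)|+\ell(P)|\nabla r|\big)$. Hölder's inequality reads
$$\frac1{\ell(P)}\int_{B(3P)}|\tau||v|\,dx\le\ell(P)^{-1/2}\|\tau\|_{L^{2N}(B(3P))}\,\|v\|_P . \tag{4.1}$$
For bounded $\tau$, the right-hand side is at most $C\|\tau\|_\infty\|v\|_P$.

**4.2. The martingale of the stress.**

**Lemma 4.1.** *There are $M>0$ and numbers $a(R)$, defined for all cubes $R\subset3P_0$, such that*

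*(i) $a(R)$ is the mean of the values of $a$ on the $2^d$ children of $R$;*

*(ii) $\|\sigma-a(R)I_N\|_{L^{2N}(B(R))}\le M\ell(R)^{1/2}$;*

*(iii) $|a(R)-a(R')|\le M$ if $R'\subset R$ and $\ell(R')\ge\ell(R)/3$;*

*(iv) $|a(R)|\le M$ if the graph of $\gamma$ over $R$ lies in $\Gamma_1$.*

*In particular, $|a(3P)|\le C(1+n(P))$ for $P\in\mathcal D$.*

*Proof.* Let $w=(w',w_N)$ be the last column of $\sigma$, and let $W=w\cdot\tilde\nu$. Since $\operatorname{dev}\sigma$ is bounded, so are $w'$ and $W-\operatorname{tr}\sigma/N$. Write $\ell=\ell(R)$, and let $\overline W(y)$ be the mean of $W(\cdot,y)$ over $R$.

For $\chi\in C_c^1(\operatorname{int}R)$ and Lipschitz $\theta$ with $\theta(0)=\theta(\ell)=0$, we have
$$\int_0^\ell\!\!\int_R\big(\chi\theta'\,W+\theta\,w'\cdot\nabla\chi+\chi\theta\operatorname{div}w\big)\,dx'dy=0. \tag{4.2}$$
Let $\chi\uparrow1$ with $\|\nabla\chi\|_{L^1}\le C\ell^{d-1}$. It follows that $\overline W$ is absolutely continuous, with
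$$|\overline W'(y)|\le\frac C\ell+\frac1{|R|}\int_R|\operatorname{div}w|\,dx' .$$
Hölder's inequality gives $\int_0^\ell|\overline W'|\le C+\|\operatorname{div}w\|_{L^N}$.

Define $a(R):=\overline W(0+)$. Then (i) is clear. Moreover, $a(R)$ differs from the mean of $\operatorname{tr}\sigma/N$ over $B(R)$ by a bounded amount. The right-hand side of (2.3) is scale invariant, so (ii) follows. Comparing (ii) for $R$ and $R'$ on $B(R')$ gives (iii).

In case (iv), (2.1) allows $\theta(0)=1$ in (4.2), with a right-hand side bounded by $C\|g\|_\infty|R|$. Take $\theta=(1-y/\delta)^+$ and let $\delta\to0$. □

**4.3. The martingale of the displacement.**

**Lemma 4.2.** *There are vectors $c_P$, $P\in\mathcal D$, with*
$$\sum_{P}\|u-c_P\|_P<\infty,\qquad\sum_{P\ne P_0}|P||c_P-c_{\hat P}|<\infty. \tag{4.3}$$
*Consequently, if $\mathcal S_k\subset\mathcal D$ are sparse and $\|\mathcal S_k\|\to0$, then*
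$$\sum_{P\in\mathcal S_k}\|u\|_P\to0. \tag{4.4}$$

*Proof.* We first derive a weighted Poincaré inequality of the type studied in [3]. For every cube $R\subset3P_0$, (2.2) provides a rigid motion $r_R$ with
$$\|u-r_R\|_{L^s(B'(R))}\le C\ell(R)^{1/2}|\varepsilon(u)|(B'(R)).$$
If $R'\in\mathcal D(R)\setminus\{R\}$, then $B'(R')\cap B'(\hat R')$ contains a ball of radius comparable to $\ell(R')$. By equivalence of norms on affine maps,
$$\|r_{R'}-r_{\hat R'}\|_{L^s(B(R'))}\le C\ell(R')^{1/2}|\varepsilon(u)|\big(B'(R')\cup B'(\hat R')\big).$$
Almost everywhere in $B(R)$ we have
$$|u-r_R|\le\sum_{R'}1_{B'(R')}|u-r_{R'}|+\sum_{R'\ne R}1_{B(R')}|r_{R'}-r_{\hat R'}| .$$
The sets $B'(R')$ have bounded overlap, and $y$ is comparable to $\ell(R')$ on them. Therefore
$$\|u-r_R\|_{L^s(B(R))}\le C\int_{B(R)}y^{1/2}\,d|\varepsilon(u)|. \tag{4.5}$$

Put $\mu_P=\int_{B(3P)}(y/\ell(P))^{1/2}d|\varepsilon(u)|$. A point at height $y$ lies in $B(3P)$ for at most $3^d$ cubes of each generation, and only if $\ell(P)>y/3$. Hence $\sum_P\mu_P<\infty$.

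By (4.5), $\|u-r_{3P}\|_P\le C\mu_P$. Since $B(3P)\subset B(3\hat P)$, also $\|r_{3P}-r_{3\hat P}\|_P\le C(\mu_P+\mu_{\hat P})$. The numbers $\varrho_n=\sum_{n(P)=n}\ell(P)^N|\nabla r_{3P}|$ thus satisfy
$$\varrho_{n+1}\le\tfrac12\varrho_n+C\sum_{n(P)\in\{n,n+1\}}\mu_P,$$
and so they are summable. With $c_P=r_{3P}(x_P)$, the first series in (4.3) converges. So does the second, because $|P||c_P-c_{\hat P}|\le C(\|u-c_P\|_P+\|u-c_{\hat P}\|_{\hat P})$.

Finally, $\|u\|_P\le\|u-c_P\|_P+C|P||c_P|$. The sum of the first terms over $\mathcal S_k$ tends to zero, since the least generation in $\mathcal S_k$ tends to infinity. The sum of the second terms tends to zero by (3.1), (4.3) and dominated convergence. □

Let $b(x'):=u(x',\gamma(x'))\cdot\tilde\nu(x')$ be the flux of $u$ into $\Omega$. It vanishes a.e. over $\Gamma_0$. Put $t_n=2^{-n}\ell_0$ and $R_n(z)=z+[0,t_n)^d$.

**Lemma 4.3.** *If $\gamma\in C^{1,\alpha}$ for some $\alpha\in(0,1]$, then*
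$$t_n^{-d}\int_{\{z:\,R_n(z)\subset P_0\}}\operatorname{Var}(b;R_n(z))\,dz\to0\qquad(n\to\infty).$$

*Proof.* Let $v(R)=\sum|R'||b_{R'}-b_R|$, where the sum runs over the children of $R$. Set $\delta_k=t_k^{-d}\int_{P_0}v(R_k(z))\,dz$. For $k\ge n$, the cube $R_n(z)$ has $(t_n/t_k)^d$ dyadic subcubes of side $t_k$. Hence the expression in the lemma is at most $\sum_{k\ge n}\delta_k$, and it suffices to prove that $\sum_k\delta_k<\infty$.

Fix $P\in\mathcal D$ of side $t=t_k$ and a child $R'$ of $[0,t)^d$. Put $\tilde b=b-c_P\cdot\tilde\nu$, and let $\iota(z)$ be the sign of $\int_{z+R'}\tilde b$. The function
$$\chi(x)=(1-y/t)^+\,t^{-d}\int_P\iota(z)1_{z+R'}(x')\,dz$$
vanishes in $\Omega\setminus B(3P)$ and satisfies $|\chi|\le1$, $|\nabla\chi|\le C/t$. Green's formula and (4.1) give
$$t^{-d}\int_P\Big|\int_{z+R'}\tilde b\,\Big|\,dz=-\int_\Omega\big((u-c_P)\cdot\nabla\chi+\chi\operatorname{div}u\big)\le C\|u-c_P\|_P+\int_{B(3P)}|\operatorname{div}u| .$$

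The remaining part $c_P\cdot\tilde\nu$ of $b$ oscillates by at most $C|c_P|t^\alpha$ on $3P$. By (4.3), the sums $\sum_{n(P)=k}|P||c_P|$ are bounded in $k$. Since $\operatorname{div}u\in L^2(\Omega)$, summation over $P$ yields
$$\delta_k\le C\sum_{n(P)=k}\|u-c_P\|_P+Ct_k^{1/2}+Ct_k^\alpha ,$$
which is summable. □

**4.4. Removal of the interface.**

**Theorem 4.4.** *Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain with a splitting of its boundary. Assume one of the following:*

*(a) $\Gamma_*$ has Hausdorff dimension less than $N-1$;*

*(b) $\partial\Omega$ is $C^{1,\alpha}$ near $\Gamma_*$ for some $\alpha\in(0,1]$, and $\mathcal H^{h_c}(\Gamma_*)=0$ for some $c>0$.*

*Then the splitting is admissible. If moreover Assumption 2.1 holds, then (P) is solvable, the map $[u,e,p]\mapsto[u,e]$ is a bijection between the solutions of (P) and those of (P$_{\rm red}$), and*
$$\min(\mathrm P)+\int_{\Gamma_1}g\cdot u^0\,d\mathcal H^d=\min(\mathrm P_{\rm red})=-\min(\mathrm D).$$

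*Proof.* By Lemma 2.2 and Proposition 2.3, only (2.4) has to be shown.

*Step 1 (reduction to a cut-off).* By a partition of unity and Lemma 2.4, we may assume that $\varphi$ has compact support in $\{x'\in\operatorname{int}P_0,\ |y|<\ell_0\}$. Let $F$ be the set of all $x'\in\overline{3P_0}$ with $(x',\gamma(x'))\in\Gamma_*$. Let $F_0\subset F$ be the projection of $\Gamma_*\cap\operatorname{supp}\varphi$. Both sets are compact and inherit the size condition on $\Gamma_*$.

We shall construct Lipschitz functions $0\le\chi_k\le1$ that equal $1$ near $\Gamma_*\cap\operatorname{supp}\varphi$. Their supports will have volume tending to zero and will meet $\partial\Omega$ in sets of area tending to zero. In addition,
$$\mathcal I_k:=\int_\Omega\varphi\,\sigma:(u\odot\nabla\chi_k)\,dx\to0. \tag{4.6}$$
These properties imply $\Pi_\sigma(\varphi\chi_k)\to0$. Lemma 2.4 gives $\Pi_\sigma(\varphi(1-\chi_k))\le\int\varphi\,dH_K(p)$, and (2.4) follows.

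*Step 2 (case (a)).* Lemma 3.1 with $\varpi(s)=s$ provides sparse families $\mathcal S_k\subset\mathcal D$ with $\|\mathcal S_k\|\to0$. For each $P$, choose a Lipschitz function $\chi_P\ge0$ with $|\nabla\chi_P|\le C/\ell(P)$ that equals $1$ on $\{x'\in P,\ |y|\le\ell(P)\}$ and vanishes outside $\{x'\in3P,\ |y|<2\ell(P)\}$. Set
$$\chi_k:=\min\Big(1,\ \frac1{c_1}\sum_{P\in\mathcal S_k}\frac{\chi_P}{n(P)}\Big).$$
By Lemma 4.1, $\|\sigma\|_{L^{2N}(B(3P))}\le Cn(P)\ell(P)^{1/2}$. Hence (4.1) and (4.4) give $|\mathcal I_k|\le C\sum_{P\in\mathcal S_k}\|u\|_P\to0$.

*Step 3 (case (b)).* Let $\mathcal S_k$ consist of the cubes $P\in\mathcal D$ of generation $k$ with $\overline{3P}\cap F_0\ne\emptyset$. This family is sparse, and $\|\mathcal S_k\|\to0$. For large $k$, its cubes satisfy $3P\subset P_0$. Put
$$\chi_P(x):=\min\big(1,(2-|y|/t_k)^+\big)\;t_k^{-d}\int_P1_{R_k(z)}(x')\,dz,\qquad\chi_k:=\sum_{P\in\mathcal S_k}\chi_P .$$
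As $P$ runs through the whole grid of side $t_k$, the second factors form a partition of unity. Thus $0\le\chi_k\le1$, and $\chi_k=1$ near $\Gamma_*\cap\operatorname{supp}\varphi$.

In the term of $\mathcal I_k$ belonging to $P$, replace first $\sigma$ by $a(3P)I_N$ and then $\varphi$ by $\varphi(x_P)$. By (4.1) and Lemma 4.1, the error is at most $C(1+kt_k)\|u\|_P$. By (4.4), the sum of these errors tends to zero. Green's formula gives
$$\int_\Omega u\cdot\nabla\chi_P\,dx=-t_k^{-d}\int_P\int_{R_k(z)}b\,dx'\,dz-\int_\Omega\chi_P\operatorname{div}u\,dx .$$
After multiplication by $a(3P)$, the last terms sum to $O(kt_k^{1/2})$. Using Lemma 4.1(iii), we arrive at
$$|\mathcal I_k|\le o(1)+C\sum_{P\in\mathcal S_k}t_k^{-d}\int_P\big(M+|a(R_k(z))|\big)\Big|\int_{R_k(z)}b\,\Big|\,dz .$$

If the closure of a cube in $P_0$ misses $F$, the graph over it is connected and so lies either in $\Gamma_0$ or in $\Gamma_1$. In the first case $b=0$ on the cube. In the second case Lemma 4.1(iv) applies. Theorem 3.3 can therefore be used on every $R_k(z)$, and
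$$|\mathcal I_k|\le o(1)+C\sum_{P\in\mathcal S_k}\int_{3P}|b|+C\sum_{P\in\mathcal S_k}t_k^{-d}\int_P\operatorname{Var}(b;R_k(z))\,dz .$$
The first sum tends to zero because $b\in L^1$ and $\|\mathcal S_k\|\to0$. The second tends to zero by Lemma 4.3. This proves (4.6). □

## 5. COLLAPSE UNDER A SAFE LOAD

Throughout this section, $h$ is a Hausdorff gauge with
$$\limsup_{t\to0}\frac{\log(h(t)/t^d)}{\psi(\log\frac1t)}\le0. \tag{5.1}$$
We may then choose positive numbers $\omega_n\downarrow0$ such that $4^{nd}h(\sqrt d\,4^{-n})\le\exp(\omega_n\psi(n))$ for large $n$.

**5.1. Kahane's measure.** Equip $[0,1)$ with Lebesgue measure. According as the $n$-th digit in base $4$ is $0,1,2,3$, put
$$\xi_n=-1,+1,+1,-1,\qquad\eta_n=+1,+1,-1,-1 .$$
All these variables are independent fair signs. For an integer $A\ge1$, let $(a_n)$ be the random walk with steps $\xi_n$ that starts at $A$ and is absorbed at $0$. Extend each $a_n$ periodically to $\mathbb R$.

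The measures $a_n\,dx$ converge weakly to Kahane's measure $m$ [9]. It has no atoms, since $a_n\le A+n$. On a $4$-adic interval $I$ of generation $n$, it satisfies $m(I)=a_n|I|$. It gives equal mass to the two halves of $I$, and it vanishes near the integers.

The values of $a_n$ on adjacent intervals of generation $n$ differ by at most $2$. This is clear for siblings. For other neighbors it follows by induction, because the outer children of an interval with value $a$ have the value $(a-1)^+$.

Under the probability measure $m/A$ on $[0,1)$, the walk moves from $a$ to $a+1$ with probability $(a+1)/(2a)\ge\frac12$ and is never absorbed. The $\eta_n$ remain independent fair signs, independent of the $\xi_n$.

**Lemma 5.1.** *For every $k\ge16$ there is a bounded stopping time $T\ge k$ of the sequence $(\xi_n)$ with*
$$\mathbb E\big[\psi(T)1_{\{a_T>0\}}\big]\le A+1 .$$

*Proof.* Call $j$ a success if $a_{4^j}\ge\psi(4^j)$. Under $m/A$, and conditionally on the first $4^{j-1}$ steps, $a_{4^j}$ stochastically dominates a sum of $3\cdot4^{j-1}$ fair signs. By the moderate deviation estimate for the binomial distribution, such a sum exceeds $\psi(4^j)$ with probability $j^{-2/3+o(1)}$. Choose $j_0$ with $4^{j_0}\ge k$ such that this probability is at least $j^{-3/4}$ for $j\ge j_0$. The event $Z_J$ that no success occurs for $j_0\le j\le J$ then satisfies
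$$m(Z_J)\le C(A,j_0)\exp(-J^{1/4}).$$

Let $T=4^j$ at the first success in this range, and let $T=4^{J+1}$ on $Z_J$. Outside $Z_J$ we have $\psi(T)\le a_T$, and $\mathbb Ea_T=A$. By the reflection principle, a fair walk started at $a$ survives $n$ steps with probability at most $Ca/\sqrt n$. Hence $Z_J$ contributes at most
$$C\psi(4^{J+1})2^{-J}\,\mathbb E\big[a_{4^J}1_{Z_J}\big]\le C\sqrt{\log J}\;m(Z_J).$$
This is less than $1$ for large $J$. □

**5.2. Construction of the flux.** We now concentrate a unit flux on an open set that carries no mass of $m$, while keeping its variation bounded independently of $A$.

Let $\epsilon_i=2^{-i-1}/(A+1)$ for $i\ge1$. Inductively, take $T_i\ge k_i$ from Lemma 5.1 and put $L_i=\lceil\epsilon_i\psi(T_i)\rceil$. Here $k_i$ is chosen larger than all values of $T_{i-1}+L_{i-1}$, and so large that
$$\epsilon_i\psi(k_i)\ge i,\qquad\omega_{k_i}\le\epsilon_i/10 .$$
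Set $\kappa_n=1$ if $a_{n-1}>0$ and $T_i<n\le T_i+L_i$ for some $i$, and set $\kappa_n=0$ otherwise. Since $\kappa_n$ depends only on $\xi_1,\dots,\xi_{n-1}$, the products
$$b_n:=\prod_{j\le n}(1+\kappa_j\eta_j)$$
form a nonnegative martingale. By the independence of $(\xi_n)$ and $(\eta_n)$,
$$\sum_n\mathbb E|b_n-b_{n-1}|=\sum_n\mathbb E\kappa_n\le\sum_i2\epsilon_i(A+1)=1 .$$

For an interval $I$, let $\eta_I$ be $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. The limit $b$ of $(b_n)$ has an expansion over the $4$-adic intervals,
$$b=1_{[0,1)}+\sum_I\beta_I\eta_I,\qquad\beta_I\ge0,\qquad\sum_I\beta_I|I|\le1. \tag{5.2}$$
Let $G$ be the union of the interiors of all $4$-adic intervals, of any generation $n$, on which $a_n=0$ and $b_n>0$. Almost every path is absorbed, and $b_n$ is constant from then on. Hence $b=0$ a.e. outside $G$.

**Lemma 5.2.** *We have $m(\overline G)=0$. The set $(\overline G\setminus G)\times[0,1]^{d-1}$ is null for $\mathcal H^h$ and for $\mathcal H^d$.*

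*Proof.* Up to countably many points, $\overline G\setminus G$ is contained in
$$E:=\{x\in[0,1):a_n(x)>0\text{ and }b_n(x)>0\text{ for all }n\}.$$
Under $m/A$, infinitely many $\kappa_n$ equal $1$, so $b_n$ eventually vanishes almost surely. Thus $m(E)=0$. Since $m(G)=0$ and $m$ has no atoms, $m(\overline G)=0$.

Fix $i$. The stopping time $n=T_i+L_i\le2T_i$ partitions $[0,1)$ into $4$-adic intervals $I$. On those that meet $E$ we have $b_n\ge2^{L_i}$, and hence
$$\exp(\omega_n\psi(n))\le\exp\big(2\omega_{k_i}\psi(T_i)\big)\le\exp(L_i/5)\le2^{-i/2}\,b_n .$$
The set $I\times[0,1]^{d-1}$ is covered by $4^{n(d-1)}$ closed cubes of side $4^{-n}$. The resulting cover of $E\times[0,1]^{d-1}$ has $h$-sum and total volume at most $2^{-i/2}\,\mathbb Eb_{T_i+L_i}=2^{-i/2}$. Let $i\to\infty$. The countably many remaining points contribute a set of dimension at most $d-1$, which is null by (5.1). □

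**5.3. Stress field and collapse mechanism.**

**Theorem 5.3.** *Let $N\ge2$, let $\mathbb K_0$ be a compact convex neighborhood of $0$ in $\mathbb M_0^{N\times N}$, and let $h$ satisfy (5.1). Then there are a bounded $C^\infty$ domain $\Omega$, a splitting with $\mathcal H^h(\Gamma_*)=0$, and a load $f\in C_c^\infty(\Omega)^N$ with the following properties.*

*(i) Assumption 2.1 holds with $g=0$.*

*(ii) There is $[u,0,p]\in W_{\rm ad}$ with $\langle f,u\rangle>D(p)$.*

*In particular, $\inf(\mathrm P)=-\infty$ for every previous state, while (P$_{\rm red}$) and (D) have solutions and no duality gap.*

*Proof.* In Steps 1–3, the constants $C$ and $C_0$ are independent of $A$. We write $x=(x_1,x'',y)$ with $x''\in\mathbb R^{N-2}$. For $N=2$, all factors involving $x''$ are omitted.

*Step 1 (splitting).* Let $\Omega\subset\{y>0\}$ be a bounded smooth domain containing $(-3,3)^d\times(0,3)$. Put
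$$O:=(G\cup(1,2))\times(0,1)^{d-1}\times\{0\},\qquad\Gamma_0:=\partial\Omega\setminus\overline O,$$
and let $\Gamma_1$ be the relative interior of $\overline O$. The common boundary $\Gamma_*$ of $\Gamma_0$ and $\Gamma_1$ lies in $\overline O\setminus O$. Up to a set of dimension at most $d-1$, it is therefore contained in the set of Lemma 5.2. Hence $\mathcal H^h(\Gamma_*)=\mathcal H^d(\Gamma_*)=0$.

*Step 2 (stress).* Choose an even function $0\le\Theta\in C_c^\infty(-2,2)$ with $\int\Theta=\int t^2\Theta(t)\,dt=1$. Put $\Theta^j_y(t)=y^{-1}(t/y)^j\Theta(t/y)$, and define a symmetric field by
$$\sigma^\sharp_{11}=(\Theta^2_y*m)(x_1),\qquad\sigma^\sharp_{1N}=(\Theta^1_y*m)(x_1),\qquad\sigma^\sharp_{ii}=(\Theta^0_y*m)(x_1)\quad(i\ge2).$$
All other entries are zero. Since $\partial_y\Theta_y^j=-\partial_t\Theta_y^{j+1}$, we have $\operatorname{Div}\sigma^\sharp=0$.

Let $4^{-n}\le y<4^{1-n}$ with $n\ge0$. The measure $m-a_n\,dx$ has a primitive bounded by $\sum_{j\ge n}4^{-j}$, so $|\Theta_y^j*(m-a_n)|\le C$. Moreover, $a_n$ oscillates by at most $C$ on intervals of length $4y$. The kernels $\Theta^1_y$ and $\Theta^2_y-\Theta^0_y$ have mean zero. It follows that, for $0<y<4$,
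$$|\operatorname{dev}\sigma^\sharp|\le C_0,\qquad|\sigma^\sharp|\le C(A+|\log y|).$$

Take $\zeta=\zeta_1(x_1)\zeta_2(x'',y)$, where both factors have values in $[0,1]$. We require that $\zeta_1\in C_c^\infty(0,1)$ equals $1$ on $[0,1]\cap\operatorname{supp}m$, and that $\zeta_2\in C_c^\infty((-2,2)^d)$ equals $1$ on $[0,1]^d$. Set
$$\sigma_0:=\zeta\sigma^\sharp,\qquad f_0:=-\operatorname{Div}\sigma_0=-\sigma^\sharp\nabla\zeta\in L^N(\Omega)^N .$$
Let $\mu$ be the measure $\zeta\,m\otimes dx''$ on $\{y=0\}$. By Lemma 5.2, it is carried by $\Gamma_0$. Integrating by parts over $\{y>\delta\}$ and letting $\delta\to0$, we obtain for Lipschitz $v$
$$(\sigma_0,\varepsilon(v))-\langle f_0,v\rangle=-\int v_N\,d\mu. \tag{5.3}$$

We claim that $\sigma_0\nu=0$ on $\Gamma_1$ in the sense of (2.1). Taking $v=(0,\dots,0,|w|)$ in (5.3) gives $\int|w|\,d\mu\le C(A)\|w\|_{H^1}$ for Lipschitz $w$. Restriction thus extends to a continuous map $H^1(\Omega)\to L^1(\mu)$, and (5.3) extends to $H^1(\Omega)^N$. This map annihilates $H^1_0(\Omega)$ and commutes with multiplication by smooth functions. If $v\in V$ and $\chi$ is smooth and vanishes near $\overline O$, then $\chi v\in H_0^1(\Omega)^N$. Hence $v=0$ $\mu$-a.e., which proves the claim.

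*Step 3 (mechanism).* Fix $0\le\vartheta\in C_c^\infty((0,1)^{N-2})$ with integral $1$. For an interval $I\subset[0,2)$ with midpoint $x_I$, put
$$\Psi_I:=\big(|I|/2-|x_1-x_I|-y\big)^+,\qquad u_I:=\vartheta(x'')\,(-\partial_y\Psi_I,0,\dots,0,\partial_1\Psi_I).$$
The field $u_I$ is divergence free. Its $BV(\Omega)$ norm is at most $C|I|$, as is its $L^1$ norm on each hyperplane $\{y=\delta\}$, $\delta\ge0$. Its last component has the trace $\vartheta\eta_I$ on $\{y=0\}$.

By (5.2), the series
$$u:=u_{[0,2)}+\sum_I\beta_Iu_I$$
converges in $BV(\Omega)^N$. Its normal trace is $-\vartheta\,(b-1_{[1,2)})$, which vanishes a.e. on $\Gamma_0$. Therefore $[u,0,p]\in W_{\rm ad}$ for $p=\varepsilon(u)$ in $\Omega$ and $p=-u\odot\nu\,\mathcal H^d$ on $\Gamma_0$. Moreover,
$$D(p)\le C .$$

Green's formula on $\{y>\delta\}$ gives
$$\int_{\{y>\delta\}}f_0\cdot u_I=\int_{\{y>\delta\}}\operatorname{dev}\sigma_0:d\varepsilon(u_I)+\int_{\{y=\delta\}}\big((\sigma_0)_{1N}(u_I)_1+(\sigma_0)_{NN}(u_I)_N\big).$$
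The first two terms on the right are bounded by $C|I|$. The last one tends to $\int\eta_I\zeta_1\,dm$, because the nonnegative measures $(\Theta^0_\delta*m)\,dx_1$ converge weakly to the atomless measure $m$. This limit is $0$ for $4$-adic $I\subset[0,1)$, and it is $A$ for $I=[0,2)$. Summing with the help of (5.2), we find
$$\langle f_0,u\rangle\ge A-C .$$

*Step 4 (conclusion).* Choose $\rho>0$ with $B_{3\rho}(0)\subset\mathbb K_0$, and put $\lambda=\rho/C_0$. Fix $A$ so large that $\lambda\langle f_0,u\rangle>D(p)$. Then (ii) holds for every $f\in C_c^\infty(\Omega)^N$ sufficiently close to $\lambda f_0$ in $L^N$.

On $V$ we have $\|v\|_{L^{N'}}\le C\|\varepsilon(v)\|_{L^1}$. By the Hahn–Banach theorem, there is a symmetric field $\tau$ with $\|\tau\|_\infty\le C\|f-\lambda f_0\|_{L^N}$ and
$$(\tau,\varepsilon(v))=\langle f-\lambda f_0,v\rangle\qquad\forall\,v\in V.$$
For $f$ close enough to $\lambda f_0$ we have $\|\tau\|_\infty\le\rho$, and $\hat\sigma=\lambda\sigma_0+\tau$ proves (i).

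Finally, $J(tu,0,tp)\le t\,(D(p)-\langle f,u\rangle)+D(-p^0)\to-\infty$ as $t\to\infty$. The assertions on (P$_{\rm red}$) and (D) follow from Lemma 2.2. □

**Remark 5.4.** The loading $t\mapsto tf$, $t\in[0,1]$, satisfies the safe-load condition uniformly in time. By (ii), no state is globally stable at $t=1$. Hence there is no quasi-static evolution in the sense of [5] on $[0,1]$. The regularity assumption on the interface in the existence theorem of [5] can therefore not be replaced by $\mathcal H^{N-1}(\Gamma_*)=0$.

**5.4. Outlook.** On $C^{1,\alpha}$ domains, Theorems 4.4 and 5.3 decide whether all $\mathcal H^h$-null interfaces are admissible for every gauge for which the quotient in (5.1) has a limit. The answer is affirmative exactly when the limit is positive. Gauges for which the quotient oscillates between the two regimes are not covered.

On Lipschitz domains, Theorem 5.3 shows that the strict inequality in Theorem 4.4(a) cannot be dropped. We do not know whether the gauge $h_c$ suffices there. The regularity of the normal enters our argument only through Lemma 4.3.
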